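# The Rate Price of One-Bit Sensing for Field Reconstruction in Dense Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much total communication rate a dense noncooperative network loses by using coarse sensors. The field is bounded by $a$, is defined on finitely many sites, and has iid snapshots with an arbitrary known law. Any number of sensors may read a site, and their thresholds follow a schedule known to the fusion center. For noiseless sensors the loss is zero: one-bit comparators have exactly the rate–distortion function of noncooperative infinite-precision sensors. For $q$-level sensors with independent zero-mean noises of amplitude $b\le a$ and unknown distribution, a scheme with shared randomness attains mean squared error $2D$ at total rate at most $16\,\Pi R(D)$. Here $R$ is the centralized rate–distortion function and $\Pi=1+b(b+a/q)/D$. For $D\le a^2/64$, some field requires rate $\Pi R(D)/2000$, whatever the quantizers, codes and sensor density. Time-invariant thresholds, and hidden iid uniform thresholds, can lose unbounded factors even without noise.

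## I. Introduction and Overview

Can many crude sensors replace a few precise ones without sending more bits? Wang, Ishwar and Saligrama [1], building on Masry [2], showed that noisy comparators with random thresholds reconstruct a continuous field to any accuracy while the rate of each sensor tends to zero. They distinguished *one-bit sensing*, where a sensor sees only one bit of each sample, from *one-bit communication*, where it sees the real value and then compresses it. They proved that their sensing scheme is statistically equivalent to a particular communication scheme of Luo [3]. A related "conservation of bits" principle trades precision for density when the field is bandlimited [4], [5].

These results compare particular schemes or concern particular fields. We ask whether the *best* network of comparators is as good as the *best* network of precise sensors, for every field, when the cost is total rate. The difficulty is that good lossy compression of a block of samples needs their values, and no comparator knows any of them.

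We consider bounded fields with iid snapshots of known law. Arbitrarily many sensors may read the same site, and thresholds may follow a prearranged schedule. There is no feedback and no communication between sensors. The answer has three parts.

1. **Without sensor noise, precision is free.** A bank of comparators can reproduce the messages of any finite-precision block encoder, with vanishing rate overhead. Hence comparators and infinite-precision sensors have the same rate–distortion function, although that function is unknown in general.

2. **With noise, precision has a price.** Let the field have amplitude $a$, and let $q$-level sensors have independent zero-mean noises of amplitude $b\le a$. Compare the network rate at mean squared error (MSE) $2D$ with the rate of a noiseless centralized encoder at MSE $D\le a^2/64$. Up to absolute constants, the largest ratio over all fields is
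$$\Pi=1+\frac{b\,(b+a/q)}{D}.\tag{1.1}$$
The upper bound uses shared randomness and needs no knowledge of the noise distribution. The lower bound holds for arbitrary quantizers at any density.

3. **The schedule matters.** For noiseless comparators with scheduled thresholds, the ratio is at most $2$. It can be of order $a/\sqrt D$ or more if thresholds are constant in time. It can be of order $a^2/D$ or more if they are iid uniform and hidden, a case of the model in [1].

Section II gives the model and Section III states the results. Section IV describes the two coding schemes. Section V discusses earlier work, and Section VI concludes. The remaining proofs are in the appendices.

## II. Distributed Field Reconstruction Setup

### A. Field Model

Let $\mathcal X$ be a set of $n<\infty$ sites. The snapshots $S_1,S_2,\ldots$ are iid copies of a random vector $S\in[-a,a]^{\mathcal X}$. Its law is known and otherwise arbitrary. No smoothness, spatial stationarity or Gaussianity is assumed.

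Write $\|v\|^2=n^{-1}\sum_x v(x)^2$. Rates are in nats. The centralized rate–distortion function is
$$R(D)=\inf\{I(S;\tilde S):\ \mathbb E\|S-\tilde S\|^2\le D\}.$$

### B. Sensor Placement and Observation Noise

Sensor $i\in\{1,\ldots,N\}$ is placed at a site $x_i$. Any number of sensors may share a site, which is our idealization of a dense network. The input to sensor $i$ at snapshot $t\le T$ is
$$Y_{it}=S_t(x_i)+Z_{it}.$$

We use the noise class $\mathcal F_b$ of [1]. The vectors $(Z_{it})_{t\le T}$ are independent across sensors and independent of the field. Their entries have mean zero and lie in $[-b,b]$. Their laws are unknown, may differ between sensors, and may have any dependence across snapshots. Put $c=a+b$.

### C. Quantization, Coding and Reconstruction

**Definition 2.1** *(Network of $q$-level sensors).* Sensor $i$ has access only to the readings $B_{it}=Q_{it}(Y_{it})$, where each measurable map $Q_{it}$ takes at most $q$ values. It sends a message $M_i=f_i(B_{i1},\ldots,B_{iT})$ from a set of size $K_i$. The fusion center forms estimates $\hat S_1,\ldots,\hat S_T$ from all the messages.

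The quantizers, encoders and decoder may depend on a shared random seed that is independent of the field and the noise. The numbers $N,T,K_i$ and the placement are deterministic.

A *threshold quantizer* has intervals as its cells, and a *comparator* is a threshold quantizer with $q=2$. The case $q=\infty$ means $B_{it}=Y_{it}$.

### D. Performance Criterion

The total rate and the MSE of a network are
$$\frac1T\sum_{i=1}^N\ln K_i\qquad\text{and}\qquad \sup_{\mathcal F_b}\ \frac1T\sum_{t=1}^T\mathbb E\|S_t-\hat S_t\|^2 .$$

**Definition 2.2** *(Network rate–distortion function).* $R_{q,b}(D)$ is the infimum of those $\rho$ for which, for every $\epsilon>0$, some network of $q$-level sensors has total rate at most $\rho+\epsilon$ and MSE at most $D+\epsilon$. The function $R^{\rm th}_{q,b}(D)$ is defined in the same way using only threshold quantizers.

For $D>0$ we have $R(D)\le R_{\infty,b}(D)\le R_{q,b}(D)\le R^{\rm th}_{q,b}(D)$.

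## III. Main Results

### A. Exact Equivalence for Noiseless Sensors

**Theorem 3.1** *(Comparators simulate precise sensors).*

(i) Let $\kappa(y)=\sum_{l=1}^{m-1}\mathbf 1(y>\tau_l)$, where $\tau_1<\cdots<\tau_{m-1}$. Let $f:\{0,\ldots,m-1\}^{T_0}\to\mathbb Z_K$ be any map. Put $\ell=m^{T_0}$ and let $r\ge\ell$ be prime. There are $r^2+\ell r$ comparators with deterministic threshold schedules, each sending one element of $\mathbb Z_K$, with the following property. Whenever they all read the same real sequence of $r^2$ blocks $y^j\in\mathbb R^{T_0}$, their messages determine $f(\kappa(y^j))$ for every block $j$. Here $\kappa$ acts entrywise.

(ii) For every field and every $D\ge0$,
$$R^{\rm th}_{2,0}(D)=R_{\infty,0}(D).$$

*Proof.* See Section IV-A and Appendix A. ∎

**Implications.** The simulated encoder sends $r^2$ symbols, so the overhead factor is $1+\ell/r\to1$. Part (i) has zero error and holds for every input sequence. It therefore applies to unknown deterministic fields and to any fidelity criterion. With $K=2$, each comparator senses one bit per snapshot and sends one bit in total.

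### B. Achievable Rates with Noise of Unknown Distribution

For $2\le q<\infty$, define
$$\Delta=\frac{2c}{q-1},\qquad V(d)=(\sqrt d+b)^2+2b(2b+\Delta).\tag{3.1}$$
The function $V$ is increasing and concave.

Let $G$ be a standard normal vector in $\mathbb R^{\mathcal X}$, independent of $S$. Put
$$h_\gamma(y)=\mathbb E[S\mid S+\gamma^{-1/2}G=y],\qquad \mathrm{mmse}(\gamma)=\mathbb E\|S-h_\gamma(S+\gamma^{-1/2}G)\|^2,$$
with $\mathrm{mmse}(0)=\mathbb E\|S-\mathbb ES\|^2$.

**Theorem 3.2** *(Achievable rate for every field).* For every field, $b\ge0$, $2\le q<\infty$ and $\gamma>0$,
$$R^{\rm th}_{q,b}(\mathrm{mmse}(\gamma))\le\frac n2\int_0^\gamma V(\mathrm{mmse}(u))\,du.\tag{3.2}$$
Consequently, for $0\le D<D'$,
$$R^{\rm th}_{q,b}(D')\le\frac{V(D')}{D'-D}\,R(D).\tag{3.3}$$
The networks can be chosen so that every individual sensor has arbitrarily small rate.

*Proof.* See Sections IV-B and IV-C and Appendix B. ∎

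The factor in (3.3) depends on neither the number of sites nor the field law. The quantizer step enters only through the product $b\Delta$.

### C. Order-Optimality in the Worst Case

**Theorem 3.3** *(Lower bound at every density).* Let $0\le b\le a$, $2\le q\le\infty$ and $0<D\le a^2/64$. There is a field with $0<R(D)<\infty$ for which
$$R_{q,b}(2D)\ge\frac{\Pi}{2000}\,R(D).$$

*Proof.* See Appendix C. ∎

**Corollary 3.1** *(The price of coarse, noisy sensing).* Under the conditions of Theorem 3.3,
$$\frac{\Pi}{2000}\le\sup\frac{R_{q,b}(2D)}{R(D)}\le16\,\Pi,$$
where the supremum is over all $n$ and all fields with $R(D)>0$. Threshold quantizers attain the upper bound, which holds for every $D>0$.

*Proof.* Since $b\le a$, we have $\Delta\le8a/q$. Hence $V(2D)\le4D+6b^2+16ab/q\le16D\,\Pi$, and (3.3) applies. The case $q=\infty$ follows by letting $q$ grow. ∎

The last result shows why the thresholds are scheduled. Call a comparator *frozen* if its threshold is constant in time. The threshold may be designed or random, and it is known to the fusion center. Call thresholds *hidden* if they are uniform on $[-c,c]$, iid across sensors and snapshots, and unknown to the encoders and the fusion center.

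**Theorem 3.4** *(Frozen and hidden thresholds).* Let $b\ge0$ and $0<D\le a^2/64$. In each case below there is a field with $0<R(D)<\infty$ for which MSE $2D$ requires, at every density, total rate at least

(i) $\dfrac{a}{360\sqrt D}\,R(D)$ with frozen comparators;

(ii) $\dfrac{a^2}{960D}\,R(D)$ with hidden thresholds.

*Proof.* See Appendix C. ∎

**Implications.** For $b\le a$ and $D\le a^2/64$, the worst-case rate ratios are as follows.

| Sensors | Network rate at $2D$, divided by $R(D)$ |
|---|---|
| Infinite precision | $\Theta(1+b^2/D)$ |
| $q$ levels, scheduled | $\Theta(1+b(b+a/q)/D)$ |
| Comparators, scheduled | $\Theta(1+ab/D)$ |
| Comparators, frozen | $\Omega(a/\sqrt D)$ |
| Comparators, hidden | $\Omega(a^2/D)$ |

Thus comparators are within a constant factor of the centralized encoder for all fields precisely when $ab=O(D)$.

When $D\le b^2$, the field of Theorem 3.3 costs comparators $\Omega(a/b)$ times the rate that it costs equally noisy precise sensors. In this regime one-bit sensing is not equivalent to one-bit communication, and no increase in density closes the gap. On the order of $a/b$ levels are necessary and sufficient to match the first row of the table.

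## IV. Proposed Constructive Distributed Coding and Field Reconstruction Schemes

### A. Noiseless Simulation Scheme

We prove Theorem 3.1(i). The first step splits $f$ into terms that a single comparator can evaluate.

Set $\tau_0=-\infty$. The functions $\mathbf 1(y>\tau_l)$, $0\le l<m$, form a basis over $\mathbb Z$ for the integer-valued functions of $\kappa(y)$. Taking tensor products gives
$$f(\kappa(y))=\sum_{\theta\in\{0,\ldots,m-1\}^{T_0}}f_\theta(y),\qquad f_\theta(y)=\beta_\theta\prod_{t=1}^{T_0}\mathbf 1(y_t>\tau_{\theta_t}),\tag{4.1}$$
with coefficients $\beta_\theta\in\mathbb Z_K$. A comparator evaluates $f_\theta$ on a block by using threshold $\tau_{\theta_t}$ at position $t$, ignoring its reading when $\theta_t=0$. We call this *using pattern $\theta$*.

Sending the $\ell$ terms separately would multiply the rate by $\ell$. The second step removes this factor.

Index the $r^2$ blocks by the points of the plane $\mathbb F_r^2$, and assign a different slope to each pattern. Let $\mathcal L_\theta(j)$ be the line through $j$ whose slope is that of $\theta$. There are two kinds of sensor.

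*Line sensors.* There is one for each of the $\ell r$ lines $\mathcal L$ with an assigned slope. It uses the corresponding pattern $\theta$ on the blocks of $\mathcal L$ and sends
$$M_{\mathcal L}=\sum_{j\in\mathcal L}f_\theta(y^j).$$

*Point sensors.* There is one for each point $j$. For every $\theta$, it uses pattern $\theta$ on the blocks of $\mathcal L_\theta(j)\setminus\{j\}$. These sets are disjoint, so it needs at most one pattern per block. It sends
$$M_j=\sum_\theta\ \sum_{j'\in\mathcal L_\theta(j)\setminus\{j\}}f_\theta(y^{j'}).$$

The fusion center computes
$$\sum_\theta M_{\mathcal L_\theta(j)}-M_j=\sum_\theta f_\theta(y^j)=f(\kappa(y^j)).$$
This proves part (i). ∎

### B. A Bank of Noisy Sensors

The cancellation above needs identical inputs, so noise calls for a different scheme. We schedule the dithers so that the noise-free quantization error of a large bank lies in a subspace of negligible relative dimension. A few helper sensors describe that component at negligible rate.

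**Dithered quantizers.** Fix an integer $k\ge1$, and put $p=2^k$ and $\eta=\Delta/p$. Identify $u\in\mathbb F_2^k$ with an integer $\bar u\in\{0,\ldots,p-1\}$. For $|y|\le c$, let
$$\psi(y,u)=-c+\Delta\left\lfloor\frac{y+c}{\Delta}+\frac{\bar u}{p}\right\rfloor .$$
This is a nondecreasing $q$-level threshold quantizer with $|\psi|\le c$. Hermite's identity $\sum_{l=0}^{p-1}\lfloor z+l/p\rfloor=\lfloor pz\rfloor$ gives
$$y-\eta\le\frac1p\sum_u\psi(y,u)\le y.\tag{4.2}$$

**Frequency plan.** Fix an integer $\nu\ge5p$ and put $N_0=2^\nu$. For $i,j\in\mathbb F_2^\nu$, let $\chi_j(i)=(-1)^{i\cdot j}$. Let $\mathcal J$ be the set of $j$ with Hamming weight $0.4\nu<|j|<0.6\nu$, and let $\mathcal N$ be its complement. Hoeffding's inequality gives
$$|\mathcal N|\le2e^{-\nu/50}N_0.\tag{4.3}$$

For $j\in\mathcal J$, define a binary $k\times\nu$ matrix $\Lambda_j$. Its columns are zero outside the support of $j$, and they run cyclically through all of $\mathbb F_2^k$ on that support.

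**Lemma 4.1** *(Alignment).* For $j\in\mathcal J$ and $u,\pi\in\mathbb F_2^k$, the function
$$i\mapsto\chi_j(i)\bigl[\mathbf 1(\Lambda_ji+\pi=u)-1/p\bigr]$$
lies in the span of $\{\chi_\omega:\omega\in\mathcal N\}$.

*Proof.* The function equals $p^{-1}\sum_{v\ne0}(-1)^{v\cdot(\pi+u)}\chi_{j+\Lambda_j^{\mathsf T}v}$. For $v\ne0$, the vector $\Lambda_j^{\mathsf T}v$ is supported inside the support of $j$. It has $p/2$ ones in each complete cycle of columns, so its weight is at least $(|j|-p)/2$. Hence $|j+\Lambda_j^{\mathsf T}v|\le(|j|+p)/2\le0.4\nu$. ∎

We also need a standard form of coding with decoder side information, proved in Appendix B.

**Lemma 4.2** *(Gaussian description).* Fix $\sigma,v>0$ and $\rho>v/(2\sigma^2)$. There are a seeded encoder and decoder with the following properties.

(a) The encoder maps $w\in\mathbb R^{T_0}$ to a vector $U$ and a message with $\lceil e^{T_0\rho}\rceil$ values. For every $w$, we have $U-w\sim N(0,\sigma^2I)$.

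(b) From the message and a prediction $\hat w$, the decoder recovers $U$ with probability tending to one as $T_0\to\infty$. This is uniform over pairs with $\sum_\phi(w_\phi-\hat w_\phi)^2\le T_0v$.

**The bank.** A bank is placed at one site, whose field values we write as $s_t$. It has design parameters $d,\epsilon,\sigma>0$. It is meant to be decoded using a prediction $\hat s_t\in[-a,a]$, held by the fusion center, that satisfies
$$\frac1T\sum_t(s_t-\hat s_t)^2\le d.\tag{4.4}$$

Divide time into $T_0$ frames of $|\mathcal J|$ snapshots, so that $T=T_0|\mathcal J|$. Within each frame $\phi$, label the snapshots bijectively by $j_t\in\mathcal J$. The seed supplies independent uniform signs $\alpha_t$ and offsets $\pi_t\in\mathbb F_2^k$.

*Main sensors.* There is one for each $i\in\mathbb F_2^\nu$. It uses the dither $u_{it}=\Lambda_{j_t}i+\pi_t$ and computes, for each frame,
$$W_{i\phi}=N_0^{-1/2}\sum_{t\in\phi}\alpha_t\chi_{j_t}(i)\,\psi(Y_{it},u_{it}).\tag{4.5}$$
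It encodes $(W_{i\phi})_\phi$ by Lemma 4.2, with its own independent part of the seed and with
$$v=V(d)+\epsilon,\qquad \rho=\frac{V(d)+2\epsilon}{2\sigma^2}.$$
Call the resulting vector $(U_{i\phi})_\phi$.

*Helpers.* There is one for each $u\in\mathbb F_2^k$. It always uses dither $u$, and $F_t(u)$ denotes its noisy reading. It computes, for all $i$ and $\phi$,
$$C^u_{i\phi}=N_0^{-1/2}\sum_{t\in\phi}\alpha_t\chi_{j_t}(i)\bigl[\mathbf 1(u_{it}=u)-1/p\bigr]F_t(u).$$

By Lemma 4.1, the function $i\mapsto C^u_{i\phi}$ is a combination of the $\chi_\omega$ with $\omega\in\mathcal N$. Its values, and hence its coefficients, are bounded by $c\sqrt{N_0}$. The helper rounds each coefficient toward zero to a multiple of $c/N_0^2$ and sends it. By (4.3), the total helper rate is at most
$$\frac{p\,|\mathcal N|}{|\mathcal J|}\ln\bigl(2N_0^{5/2}+1\bigr)\longrightarrow0\qquad(\nu\to\infty).\tag{4.6}$$

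*Fusion center.* From the helpers it obtains numbers $\tilde C_{i\phi}$ within $pc/N_0$ of $\sum_uC^u_{i\phi}$. It decodes main sensor $i$ with the prediction
$$\hat W_{i\phi}=\tilde C_{i\phi}+N_0^{-1/2}\sum_{t\in\phi}\alpha_t\chi_{j_t}(i)\,\hat s_t .\tag{4.7}$$

The *output* of the bank is
$$O_t=\alpha_tN_0^{-1/2}\sum_i\chi_{j_t}(i)\,U_{i\phi},\qquad t\in\phi.\tag{4.8}$$
The output is determined by the sensor readings and the seed. The prediction affects only whether the fusion center recovers it.

### C. Field Reconstruction in Stages

Fix $\gamma>0$ and integers $L,P\ge1$, and put $\delta=\gamma/L$ and $\sigma^2=P/\delta$. Each of $L$ stages has its own $P$ banks at every site. Different banks use different sensors and independent parts of the seed.

Let $\bar O^l_t(x)$ be the average output of the stage-$l$ banks at site $x$. Define
$$\hat S^0_t=\mathbb ES,\qquad \hat S^l_t=h_{l\delta}\Bigl(\frac1l\sum_{l'=1}^l\bar O^{l'}_t\Bigr).\tag{4.9}$$

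Let $\mathrm{mmse}_x(\cdot)$ be the minimum MSE at site $x$, so that $\mathrm{mmse}=n^{-1}\sum_x\mathrm{mmse}_x$. The stage-$(l+1)$ banks at $x$ use the design parameter
$$d_{l,x}=\mathrm{mmse}_x(l\delta)+\epsilon,$$
and they are decoded with the prediction $\hat S^l_t(x)$. The final estimate is $\hat S^L_t$. The stages are only an order of decoding, and all sensors transmit at once.

## V. Discussion of Related One-Bit Estimation and Coding Problems

### A. One-Bit Sensing and One-Bit Messages

The results of [1]–[3] and [6] bound the error in terms of the number of sensors or samples. Recent work obtains order-optimal nonadaptive one-bit estimation of a scalar mean [7], [8]. There a sensor holds one sample and sends one bit, so sensing and communication are counted together.

Here sensors are unlimited, they code across snapshots, and only communication is charged. The benchmark is the rate–distortion function of the given field. This requires a known field law, which [1] does not assume.

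### B. Dense Sampling and Conservation of Bits

The conservation principle of [4], [5] concerns bandlimited fields and the exponent with which the error decays in the rate. Theorem 3.1 gives an equality of optimal rates for every field in our model.

Marco et al. [9] showed that identical scalar quantizers followed by lossless distributed coding can need a total rate that grows with density. Kashyap et al. [10] and Neuhoff and Pradhan [11] obtained bounded total rates for Gaussian fields from noiseless real-valued samples. In [10], the bound on the excess over centralized coding depends on the autocorrelation and the distortion.

For $b=0$, the right side of (3.2) equals $I(S;S+\gamma^{-1/2}G)$, the sum rate of their Gaussian test channels. Theorem 3.2 attains this rate with comparators for any bounded field, and it quantifies the effect of unknown noise.

### C. Origins of the Techniques

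Recovering a sum without recovering its terms goes back to Körner and Marton [12]. The point–line system in Section IV-A is a code with many disjoint recovery sets, of the kind used by Fazeli, Vardy and Yaakobi [13]. The closest use of such amortization is by Fosli, Ishai, Kolobov and Wootters [14], who improve the download rate of additive homomorphic secret sharing by adding servers. Expansion (4.1) is what lets this idea simulate an arbitrary lossy encoder with comparators.

Lemma 4.1 resembles noise shaping [15] and interference alignment [16], but it uses no feedback loop. Lemma 4.2 is an application of the Poisson matching lemma of Li and Anantharam [17]. The step from (3.2) to (3.3) combines the I–MMSE identity [18] with Zamir's rate-loss argument [19], also used in [10].

The converse uses conditional independence as in the CEO problem [20], together with the usual tensorization of strong data processing inequalities (see, e.g., [21]).

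## VI. Concluding Remarks

With unlimited density and scheduled thresholds, coarse sensing costs rate only through its interaction with sensor noise. Without noise the cost is exactly zero for every field. With noise, its worst case is of order (1.1) in the range $b\le a$, $D\le a^2/64$.

These are statements about rate. The constructions use very many sensors and long blocks, and we do not determine how many are necessary. The noisy characterization is a worst case over fields and allows a factor of two in distortion. The exact function $R_{q,b}$ for a given field remains open.

## Appendix A. Proof of Theorem 3.1(ii)

Take a noiseless infinite-precision network with $N$ sensors and block length $T_0$. Clip its estimates to $[-a,a]$, and fix a value of the seed that does not increase the MSE.

Choose nested finite threshold sets whose union is dense in $\mathbb R$, and let $\kappa$ run through the corresponding quantizers. These generate the Borel $\sigma$-field. By martingale convergence, the conditional law of $M_i$ given the quantized block of sensor $i$ converges almost surely to the point mass at $M_i$.

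Hence, for a fine enough $\kappa$, each $M_i$ agrees with a function of its quantized block except with probability $\epsilon/N$. Using these functions as encoders raises the MSE by at most $4a^2\epsilon$.

Apply the modified network to $r^2$ consecutive blocks, and replace each sensor by the comparators of part (i). The fusion center recovers the same messages, so the MSE is unchanged. The rate is multiplied by $1+\ell/r$. Letting $r\to\infty$ and then $\epsilon\to0$ gives $R^{\rm th}_{2,0}\le R_{\infty,0}$. The reverse inequality is immediate. ∎

## Appendix B. Proof of Theorem 3.2

### 1. Proof of Lemma 4.2

We use the following consequence of [17, Lemma 1]. Fix a $\sigma$-finite measure on a Polish space. There is a shared Poisson process that assigns to each probability law $\mathsf P$ with a density a sample $X_{\mathsf P}\sim\mathsf P$, such that for any two such laws,
$$\mathbb P(X_{\mathsf Q}\ne X_{\mathsf P}\mid X_{\mathsf P})\le\frac{d\mathsf P}{d\mathsf Q}(X_{\mathsf P})\quad\text{a.s.}$$
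The right side denotes the ratio of the densities.

Let $K=\lceil e^{T_0\rho}\rceil$. The encoder takes $(U,M)=X_{\mathsf P}$ for $\mathsf P=N(w,\sigma^2I)\times\mathrm{Unif}\{1,\ldots,K\}$ and sends $M$. This gives (a).

On receiving $\mu$, the decoder takes $X_{\mathsf Q_\mu}$, where $\mathsf Q_\mu$ is the product of $N(\hat w,\sigma^2I)$ and the point mass at $\mu$. Apply the inequality on each event $\{M=\mu\}$. The conditional error probability is at most
$$\frac1K\exp\Bigl(\frac1{2\sigma^2}\sum_\phi(w_\phi-\hat w_\phi)^2+\frac1{\sigma^2}\sum_\phi(w_\phi-\hat w_\phi)(U_\phi-w_\phi)\Bigr).$$
The first term in the exponent is at most $T_0v/(2\sigma^2)$. The second is centered normal with variance at most $T_0v/\sigma^2$. Since $\rho>v/(2\sigma^2)$, the bound tends to zero in probability, uniformly. This gives (b). ∎

### 2. Decoding a Bank

Condition on the field, on all noise values, and on a prediction that satisfies (4.4) and is independent of the bank's part of the seed. Put $\bar F_t=p^{-1}\sum_uF_t(u)$. By (4.5) and (4.7), the difference $W_{i\phi}-\hat W_{i\phi}$ is within $pc/N_0$ of
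$$E_{i\phi}=N_0^{-1/2}\sum_{t\in\phi}\alpha_t\chi_{j_t}(i)\,e_{it},\qquad e_{it}=\psi(Y_{it},u_{it})-F_t(u_{it})+\bar F_t-\hat s_t .$$

The dither $u_{it}$ is uniform, so (4.2) gives
$$|\mathbb Ee_{it}|\le|s_t-\hat s_t|+b+\eta.$$

To bound the variance, let $X_t(u)=\psi(s_t+b,u)-\psi(s_t-b,u)$. All sensor inputs lie in $[s_t-b,s_t+b]$, so monotonicity gives $|\psi(Y_{it},u)-F_t(u)|\le X_t(u)$. Also $0\le X_t(u)\le2b+\Delta$, and by (4.2) the average of $X_t$ over $u$ is at most $2b+\eta$. Hence
$$\operatorname{var}e_{it}\le(2b+\Delta)(2b+\eta).$$

The signs $\alpha_t$ are independent of the $e_{it}$. Using $|\mathcal J|\le N_0$, Minkowski's inequality and (4.4), we obtain
$$\frac1{T_0}\sum_\phi\mathbb EE_{i\phi}^2\le\frac1T\sum_t\mathbb Ee_{it}^2\le(\sqrt d+b+\eta)^2+(2b+\Delta)(2b+\eta).\tag{B.1}$$

For large $k$, the right side is at most $V(d)+\epsilon/3$. Under our conditioning the $E_{i\phi}$ are independent across frames, and they are bounded for fixed $\nu$. By Chebyshev's inequality, their empirical mean square is at most $V(d)+2\epsilon/3$ with probability tending to one as $T_0\to\infty$.

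For large $\nu$, the rounding error $pc/N_0$ raises this bound to at most $V(d)+\epsilon$. Lemma 4.2 and a union bound over the $N_0$ main sensors now show that the fusion center recovers the bank's output with probability tending to one. The convergence is uniform in everything conditioned on.

### 3. The Output of a Bank

Let
$$\beta_t(j)=\frac1{N_0}\sum_i\chi_j(i)\chi_{j_t}(i)\,\psi(Y_{it},u_{it}).$$
Substituting (4.5) into (4.8) gives $O_t=s_t+\sigma G_t+\zeta_t$, where
$$\sigma G_t=\alpha_tN_0^{-1/2}\sum_i\chi_{j_t}(i)(U_{i\phi}-W_{i\phi}),$$
$$\zeta_t=\beta_t(j_t)-s_t+\sum_{t'\in\phi\setminus\{t\}}\alpha_t\alpha_{t'}\beta_{t'}(j_t).$$
By Lemma 4.2(a) and the orthogonality of the characters, the $G_t$ are iid standard normal. They are independent across banks and independent of the field.

Now condition only on the field. The noise has mean zero, so (4.2) gives $|\mathbb E\beta_t(j_t)-s_t|\le\eta$. The remaining terms of $\zeta_t$ have mean zero because of the signs. Thus $|\mathbb E\zeta_t|\le\eta$.

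The signs also make the terms of $\zeta_t$ orthogonal. We have $|\beta_t(j_t)-s_t|\le2c$, and Parseval's identity gives $\sum_j\beta_{t'}(j)^2\le c^2$. Summing over each frame yields $T^{-1}\sum_t\mathbb E\zeta_t^2\le5c^2$.

Different banks are independent given the field. Averaging $P$ of them, with $\sigma^2=P/\delta$, therefore gives
$$\bar O^l_t=S_t+\delta^{-1/2}G^l_t+\bar\zeta^l_t,\qquad\frac1T\sum_t\mathbb E\|\bar\zeta^l_t\|^2\le\eta^2+\frac{5c^2}{P}.\tag{B.2}$$
Here the $G^l_t$ are iid standard normal vectors, independent of the field. No independence of the noise across snapshots has been used.

### 4. Proof of (3.2)

Fix $L$ and $\epsilon$. Let $S^{l*}_t$ be the estimate (4.9) with all the terms $\bar\zeta$ deleted. The pairs $(S_t,S^{l*}_t)$ are iid in $t$, with MSE $\mathrm{mmse}_x(l\delta)$ at site $x$.

The Jacobian of $h_u$ is $u$ times the posterior covariance matrix of $S$. So for $u\le\gamma$, the map $h_u$ is Lipschitz with constant $\gamma na^2$. By (B.2),
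$$\frac1T\sum_t\mathbb E\|\hat S^l_t-S^{l*}_t\|^2\le(\gamma na^2)^2\Bigl(\eta^2+\frac{5c^2}{P}\Bigr).$$

All the estimates lie in $[-a,a]^{\mathcal X}$. Choose $k$ and $P$ large. Markov's inequality and the law of large numbers then show that, for all large $T$, with probability at least $1-\epsilon$,
$$\frac1T\sum_t\bigl(S_t(x)-\hat S^l_t(x)\bigr)^2\le d_{l,x}\qquad\text{for all }x\text{ and }0\le l\le L.\tag{B.3}$$
This is uniform in $\nu$ and over $\mathcal F_b$.

Increase $k$ if necessary, and then choose $\nu$, so that Part 2 applies to each of the finitely many values $d_{l,x}$. Finally, let $T_0\to\infty$.

The prediction $\hat S^l$ is independent of the seeds of stage $l+1$, and the fusion center knows it unless an earlier decoding error has occurred. By Part 2, the probability that (B.3) holds and a first decoding error occurs tends to zero. The MSE is therefore eventually at most $\mathrm{mmse}(\gamma)+\epsilon+8a^2\epsilon$.

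As $T_0\to\infty$, each main sensor has rate tending to $\rho/|\mathcal J|$. This and (4.6) show that every individual rate is small when $\nu$ is large. Since $N_0/|\mathcal J|\to1$, for large $\nu$ and $T_0$ the total rate is at most
$$\frac\delta2\sum_{l<L}\sum_x\bigl(V(d_{l,x})+2\epsilon\bigr)+\epsilon\ \le\ \frac{n\delta}2\sum_{l<L}\bigl(V(\mathrm{mmse}(l\delta)+\epsilon)+2\epsilon\bigr)+\epsilon,$$
by concavity of $V$. Let $\epsilon\to0$ and then $L\to\infty$. The integrand in (3.2) is bounded and monotone, so the Riemann sums converge. This proves (3.2).

### 5. Proof of (3.3)

Assume $R(D)<\infty$ and fix $R_0>R(D)$. Choose $\tilde S$ with $I(S;\tilde S)\le R_0$ and $\mathbb E\|S-\tilde S\|^2\le D$. Take $G$ independent of $(S,\tilde S)$.

The I–MMSE identity [18], valid for square-integrable $S$, is the equality in
$$\frac n2\int_0^\gamma\mathrm{mmse}(u)\,du=I(S;S+\gamma^{-1/2}G)\le I(S;\tilde S)+I(S;S+\gamma^{-1/2}G\mid\tilde S)\le R_0+\frac{n\gamma D}2 .$$
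The last step bounds the conditional information by the mean divergence between $N(S,I/\gamma)$ and $N(\tilde S,I/\gamma)$.

Set $\gamma=2R_0/(n(D'-D))$. The average of $\mathrm{mmse}$ over $[0,\gamma]$ is then at most $D'$. Since $\mathrm{mmse}$ is nonincreasing, $\mathrm{mmse}(\gamma)\le D'$. By Jensen's inequality, the right side of (3.2) is at most
$$\frac{n\gamma}{2}V(D')=\frac{V(D')}{D'-D}R_0.$$
Letting $R_0\downarrow R(D)$ completes the proof. ∎

## Appendix C. Proofs of Theorems 3.3 and 3.4

Notation in this appendix is local.

### 1. The Field

The field is a random background level with a small patch carrying a random pattern. Let $L=\lfloor a^2/(32D)\rfloor$. Since $D\le a^2/64$,
$$L\ge2,\qquad L-1\ge\frac{a^2}{96D}.\tag{C.1}$$

For an integer $m\ge1$, put $\delta=a/(2m)$ and $g_l=-a/2+2l\delta$. The sites are the pairs $(\lambda,j)\in\{1,\ldots,L\}\times\{1,\ldots,n_0\}$.

In each snapshot, draw independently a level $\Theta$ uniform on $\{g_0,\ldots,g_m\}$, a position $J$ uniform on $\{1,\ldots,L\}$, and uniform signs $\xi_1,\ldots,\xi_{n_0}$. Set
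$$S^\circ(\lambda,j)=\begin{cases}\Theta,&\lambda\ne J,\\ a\xi_j/2,&\lambda=J.\end{cases}$$

The *plain* field is $S=S^\circ$. The *textured* field adds independent uniform $\pm\delta$ values at all sites, and is used only when $\delta\le\sqrt D\le a/8$. In both cases $|S|\le a$, and for large $n_0$,
$$R(D)\le H(S^\circ)\le n_0\ln2+\ln\bigl(L(m+1)\bigr)\le n_0.\tag{C.2}$$

### 2. The Information Required

Let $A_t=(\Theta_t,J_t)$. Write $A$, $\xi$ and $M$ for the collections of all the $A_t$, all the signs and all the messages. Let $\Omega$ be the seed.

If the MSE is at most $2D$, the root mean square error on the patch is at most $\sqrt{2DL}\le a/4$. So the numbers $(2/a)\hat S_t(J_t,j)$ estimate the signs with root mean square error at most $(2/a)(a/4+a/8)=3/4$.

By Pinsker's inequality, the information about a uniform sign is at least half the mean square of its posterior mean. That mean square is one minus the minimum MSE. The signs are independent and $(1-9/16)/2>1/5$. Hence every network with MSE at most $2D+\epsilon$, for small enough $\epsilon$, satisfies
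$$I(\xi;M\mid A,\Omega)\ge\frac{n_0T}{5}.\tag{C.3}$$

In particular, its total rate is at least $n_0/5$. The same argument applied to a test channel gives $R(D)\ge R(2D)\ge n_0/5>0$.

### 3. The Information Supplied by One Sensor

Let $\mathrm{JS}(\mathsf P,\mathsf Q)$ be the mutual information across a channel with a uniform binary input and output laws $\mathsf P,\mathsf Q$. It is jointly convex, and its square root is a metric on probability laws over a finite set [22].

Fix the seed. Consider a sensor at $(\lambda,j)$ whose input is $Y_t=S^\circ_t(\lambda,j)\pm\delta$, with independent uniform signs. Let $M'$ be its message, and write $\xi_t$ for the pattern sign with index $j$ at time $t$. We claim that
$$I(\xi;M'\mid A)\le\frac{(m+1)\min(q-1,m)}{L-1}\,H(M').\tag{C.4}$$

The pattern signs with other indices are independent of $(M',A,\xi_1,\ldots,\xi_T)$ and can be dropped. Put
$$U_t=\bigl(M',\xi_1,\ldots,\xi_{t-1},(A_{t'})_{t'\ne t}\bigr).$$
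The triples $(A_t,\xi_t,Y_t)$ are iid. The chain rule therefore gives
$$I(\xi;M'\mid A)=\sum_tI(\xi_t;U_t\mid A_t),\qquad H(M')\ge I\bigl((Y_t,\xi_t)_{t\le T};M'\mid A\bigr)\ge\sum_tI(Y_t;U_t\mid A_t).\tag{C.5}$$

Fix $t$. The input $Y_t$ takes the values $y_l=g_l-\delta$ for $0\le l\le m+1$. The variable $U_t$ is a function of $Q_t(Y_t)$ and of the other snapshots. So its law given $(A_t,\xi_t)$ and $Y_t=y_l$ is a law $\mathsf P_l$ that depends only on $Q_t(y_l)$. At most $q$ of these laws are distinct.

Put $\Sigma=\sum_{l=0}^m\mathrm{JS}(\mathsf P_l,\mathsf P_{l+1})$. When $J_t\ne\lambda$ and $\Theta_t=g_l$, the input is uniform on $\{y_l,y_{l+1}\}$. Hence
$$I(Y_t;U_t\mid A_t)\ge\frac{L-1}{L(m+1)}\,\Sigma.\tag{C.6}$$

The sign $\xi_t$ affects the input only when $J_t=\lambda$. By convexity,
$$I(\xi_t;U_t\mid A_t)=\frac1L\,\mathrm{JS}\Bigl(\frac{\mathsf P_0+\mathsf P_1}2,\frac{\mathsf P_m+\mathsf P_{m+1}}2\Bigr)\le\frac{\mathrm{JS}(\mathsf P_0,\mathsf P_m)+\mathrm{JS}(\mathsf P_1,\mathsf P_{m+1})}{2L}.\tag{C.7}$$

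Erase the loops from the walk $\mathsf P_0,\mathsf P_1,\ldots,\mathsf P_m$. At most $\min(q-1,m)$ steps remain, and each is a different step of the original walk. The triangle inequality for $\sqrt{\mathrm{JS}}$ and the Cauchy–Schwarz inequality give
$$\mathrm{JS}(\mathsf P_0,\mathsf P_m)\le\min(q-1,m)\,\Sigma.$$
The same bound holds for $\mathrm{JS}(\mathsf P_1,\mathsf P_{m+1})$. Together with (C.5)–(C.7), this proves (C.4).

Suppose now that, for each seed value, the messages are independent given $(A,\xi)$. Then $I(\xi;M\mid A)\le\sum_iI(\xi;M_i\mid A)$. Summing (C.4) over the sensors, averaging over the seed, and using (C.1) and (C.3), we get
$$\text{total rate}\ \ge\ \frac{n_0\,a^2}{480\,D\,(m+1)\min(q-1,m)}.\tag{C.8}$$

### 4. Proof of Theorem 3.3

If $b=0$, then $\Pi=1$, and (C.2) and (C.3) for a plain field suffice.

Otherwise, take the plain field with $m=\lceil a/(2b)\rceil$. Then $\delta\le b$, $m\le a/b$ and $m+1\le2a/b$. Let the sensor noise be iid uniform on $\{\pm\delta\}$. This law belongs to $\mathcal F_b$, and it makes the messages independent given $(A,\xi)$.

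Since $1/\min(q-1,m)\ge\frac12(1/q+b/a)$, the bound (C.8) gives
$$R_{q,b}(2D)\ge\frac{n_0}{1920}\cdot\frac{b(b+a/q)}{D}.$$
We also have $R_{q,b}(2D)\ge n_0/5$. Combining the two bounds yields $n_0\Pi\le1925\,R_{q,b}(2D)$, and (C.2) completes the proof. ∎

### 5. Proof of Theorem 3.4

In both cases we take zero sensor noise, which belongs to $\mathcal F_b$.

(i) Take the textured field with $m=\lceil a/(2\sqrt D)\rceil$. Then $\delta\le\sqrt D$ and $m+1\le3a/(4\sqrt D)$.

Fix the seed. On the possible inputs, a frozen comparator is either constant or equivalent to $\mathbf 1(y>g_l)$ for a unique $l\in\{0,\ldots,m\}$. Discard the constant ones. Merge all comparators with the same site and the same $l$ into one sensor by concatenating their messages.

Given $(A,\xi)$, the texture value at site $x$ and time $t$ affects only the merged sensor at $x$ with $g_l=S^\circ_t(x)$. The merged messages are therefore conditionally independent. Applying (C.8) with $q=2$ gives a total rate of at least $n_0a/(360\sqrt D)$.

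(ii) Take the plain field with $m=1$. The hidden thresholds are independent, so the messages are independent given $(A,\xi)$. Repeat (C.5) with the reading $B_t$ in place of $Y_t$, and let $\mathsf P_0,\mathsf P_1$ be the laws of $U_t$ given $B_t=0,1$.

Given $A_t$, the probability that $B_t=1$ lies in $[1/4,3/4]$. Concavity of mutual information in the input law gives
$$I(B_t;U_t\mid A_t)\ge\tfrac12\mathrm{JS}(\mathsf P_0,\mathsf P_1).$$
When $J_t=\lambda$, the reading is uniform, so data processing gives
$$I(\xi_t;U_t\mid A_t)\le\tfrac1L\mathrm{JS}(\mathsf P_0,\mathsf P_1).$$
Thus (C.4) holds with the factor $2/L$. By (C.1) and (C.3), the total rate is at least $n_0a^2/(960D)$.

In both cases (C.2) completes the proof. ∎
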